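# Cutoff for Accumulated Errors over Permutations with the Infinity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation of $n$ symbols is distorted repeatedly, each time by an independent uniform element of the ball of radius $r$ in the infinity metric. We ask when the original permutation is forgotten. For all $1\le r\le\rho_0n$, with $\rho_0<1$ fixed, we show that the total variation distance from uniform after $t$ rounds is $\operatorname{erf}(\lambda^t\sqrt{n/8})+o(1)$. Here $\lambda$ is the second eigenvalue of the $n\times n$ matrix of marginals of the ball. It is also exactly the second eigenvalue of the walk on $S_n$. If $r\to\infty$ and $r=o(n)$, the permutation is forgotten after $(3/\pi^2+o(1))(n/r)^2\ln n$ rounds. If $r\ge n/2$ and $r/n\to\rho<1$, then $\lambda\to\cos\vartheta$, where $\vartheta\cot\vartheta=\hat t\ln2$ and $\hat t$ is the constant in the ball-size bound of Schwartz and Vontobel.

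**Index Terms:** Bruhat order, cutoff, infinity metric, permanent, rank modulation, Sinkhorn scaling.

## I. Introduction

A ball in a metric space lists the possible outcomes of one bounded error. When the space is a group, the ball also generates a random walk, which describes what happens when such errors accumulate without being corrected.

In rank modulation [2], data are stored as the ranking of the charge levels of $n$ cells. An error that moves every rank by at most $r$ is an element of a ball in the infinity metric [3]. Schwartz and Vontobel [1] bounded the size of this ball by means of two classes of doubly-stochastic matrices, the first of which goes back to Kløve [4]. Among the sources of error they list is the drift of charge over time. This suggests a question: for how many rounds of random distortion does a stored permutation survive? Counting gives almost no information, since for linear $r$ the square of the ball size already exceeds $n!$. We show that the matrices of [1], introduced there as a device for bounding a permanent, govern the answer.

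Mixing times have been studied for many shuffles. For adjacent transpositions, Wilson [5] found the order of the mixing time, and Lacoin [6] proved cutoff using the censoring inequality of [7]. Nestoridi, Priestley, and Schmid [8] extended cutoff to shuffles of one block of $o(n^{1/6})$ consecutive cards, with added boundary moves. Recent results include cutoff for adjacent transpositions on a cycle [9] and for the overhand shuffle [10], and Gaussian profiles for the Rudvalis shuffle [11] and for generalized Bernoulli–Laplace models [12]. For walks generated by transpositions, the spectral gap equals that of a single card [13].

We know of no earlier work on the walk generated by a ball, and the results above do not apply to it. One step moves a constant fraction of the symbols, over distances that may be linear in $n$. Even the transition probabilities of a single symbol are ratios of permanents. The goal of this paper is to find the spectral gap and the complete convergence profile of this walk, with one argument for all radii from $1$ to $\rho_0n$.

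Height functions and the insertion of block shuffles come from [5], [6]. The closure of monotone laws under convolution is due to Hollander, Proschan, and Sethuraman [14]. Our main step is to cut the time into fifty pieces. Each piece is so short that a law of large numbers suffices to compare it with an explicit law, and the comparisons can then be multiplied.

Section II fixes notation and Section III states the results. Section IV recalls the tools related to the Bruhat order. Section V contains the estimates for the ball, and Section VI derives the profile. Section VII concludes. The longer proofs are in the appendices.

## II. Notation

Let $[n]\triangleq\{1,\dots,n\}$ and
$$B_{r,n}\triangleq\{\eta\in S_n:\ |\eta(i)-i|\le r\text{ for all }i\}.$$
Then $|B_{r,n}|=\operatorname{per}(A_{r,n})$, where $A_{r,n}$ has ones on the *band* $|i-j|\le r$ and zeros elsewhere. Let $\mu$ and $U$ be the uniform laws on $B_{r,n}$ and $S_n$. A sample from $\mu$ is denoted by $\eta$.

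For laws $\nu,\nu'$, we write $\nu\nu'$ for the law of the composition $\sigma\sigma'$ of independent samples. Thus the error accumulated in $t$ rounds has law $\mu^t$. Total variation distance is written $\|\cdot\|_{\rm TV}$.

For $g\in\mathbb R^n$, let $\|g\|$ be the Euclidean norm and $\nabla g(z)\triangleq g(z)-g(z+1)$ for $z\in[n-1]$. Let $\mathbb R_0^n$ be the space of vectors with zero sum. "Decreasing" is always meant in the weak sense.

**Definition 1.** The *marginal matrix* of the ball is $K(i,j)\triangleq\Pr[\eta(i)=j]$. It is symmetric and doubly stochastic. We let $\lambda$ be the largest modulus of an eigenvalue of $K$ on $\mathbb R_0^n$. ◊

Except in Theorem 3, we fix $\rho_0<1$ and assume that $n$ is large and
$$1\le r\le\rho_0n.\tag{1}$$
We put $T\triangleq\lceil n^2/r^2\rceil$. The letters $c,C$ denote positive constants, independent of $n$ and $r$, which may change from line to line. "W.h.p." means with probability tending to $1$.

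We will use the following published results.

- A doubly-stochastic $n\times n$ matrix has permanent at least $n!/n^n\ge e^{-n}$ [16].
- A binary $n\times n$ matrix with $d$ ones in each row has permanent at most $(d!)^{n/d}$ [17].
- There are unique $q_i>0$ such that $Q(i,j)\triangleq q_iq_jA_{r,n}(i,j)$ is doubly stochastic [18]. We call $Q$ the *Sinkhorn matrix*.
- For $w$ uniform in $S_b$ and any function $F$, by [19],
$$\operatorname{Var}F(w)\le\frac1{2b}\sum_{i<j}\mathbb E\big[F(w\,(i\,j))-F(w)\big]^2.\tag{2}$$
- Let the $n\times n$ arrays $a(i,j)$ have zero row and column sums, $\max|a|\to0$, and $\frac1n\sum a(i,j)^2\to\beta^2>0$. Under $U$, the sum $\sum_ia(i,\sigma(i))$ converges in law to $\mathcal N(0,\beta^2)$ [20].

## III. Results

### A. The Convergence Profile

**Theorem 2.** For every fixed $\rho_0\in(0,1)$,
$$\lim_{n\to\infty}\ \max_{1\le r\le\rho_0n}\ \sup_{t\ge0}\ \Big|\,\|\mu^t-U\|_{\rm TV}-\operatorname{erf}\big(\lambda^t\sqrt{n/8}\big)\Big|=0.$$

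**Theorem 3.** For all $1\le r\le n-1$, the number $\lambda$ is an eigenvalue of the random walk on $S_n$ with step law $\mu$. Every eigenvalue of this walk with a non-constant eigenfunction has modulus at most $\lambda$.

### B. The Value of $\lambda$

**Theorem 4.** Assume (1). Then $1-\lambda=\Theta(r^2/n^2)$, and the following hold.

(a) If $r\to\infty$ and $r=o(n)$, then $1-\lambda=(1+o(1))\,\pi^2r^2/(6n^2)$.

(b) If $r/n$ is bounded away from $0$, then $\lambda$ differs by $o(1)$ from the operator norm of $Q$ on $\mathbb R_0^n$.

(c) If $r\ge n/2$ and $r/n\to\rho$, then $\lambda\to\cos\vartheta$, where $y>0$ and $\vartheta\in(0,\pi/2)$ are determined by
$$e^y+\frac{2\rho-1}{1-\rho}\,y=2,\qquad\vartheta\cot\vartheta=y.$$

For $\rho>\frac12$ we have $y=\hat t\ln2$, where $\hat t$ is the constant expressed in [1] through the Lambert function. For $\rho=\frac12$ we have $y=\ln2$, corresponding to the limiting value $\hat t=1$, and $\cos\vartheta\approx0.597$.

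## IV. Known Tools

**Definition 5.** The *height function* of $\sigma\in S_n$ is
$$h_\sigma(a,b)\triangleq|\{i\le a:\sigma(i)\le b\}|,\qquad0\le a,b\le n.$$
The *Bruhat order* is given by $\sigma\le\tau$ if $h_\sigma\ge h_\tau$ everywhere. For laws $\nu,\nu'$, let $\Delta(\nu,\nu')$ be the maximum of $\mathbb E_\nu F-\mathbb E_{\nu'}F$ over decreasing $F:S_n\to[0,1]$. We write $\nu\succsim\nu'$ if $\Delta(\nu,\nu')\to0$. ◊

The identity is the least element, and inversion preserves the order. A function $F$ is decreasing if and only if $F(\sigma)\ge F(\sigma(i\,j))$ whenever $i<j$ and $\sigma(i)<\sigma(j)$ [21, Ch. 2]. We call a law decreasing if its probability mass function is.

Undoing an inversion never increases the largest displacement, so $\mu$ is decreasing (see also [15]). So is the uniform law on the *block subgroup* of a partition of $[n]$ into intervals, that is, the subgroup preserving each interval.

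The quantity $\Delta$ obeys the triangle inequality and is at most the total variation distance. By Strassen's theorem [22], it is the minimum of $\Pr[\sigma\not\ge\sigma']$ over couplings of $\sigma\sim\nu$ and $\sigma'\sim\nu'$.

**Lemma 6.**

(a) The convolution of two decreasing functions is decreasing [14].

(b) If all $\nu_l,\nu_l'$ are decreasing laws, then $\Delta(\nu_1\cdots\nu_m,\nu_1'\cdots\nu_m')\le\sum_l\Delta(\nu_l,\nu_l')$.

(c) If $\nu$ is decreasing, then $\|\nu-U\|_{\rm TV}\le\Delta(\nu,\nu')+\|\nu'-U\|_{\rm TV}$.

*Proof:* Let $s=(i\,j)$ with $i<j$ and $\sigma(i)<\sigma(j)$. Then $(F*G)(\sigma)-(F*G)(\sigma s)$ equals
$$\sum_{\tau:\ \tau(i)<\tau(j)}\big(F(\sigma\tau^{-1})-F(\sigma s\tau^{-1})\big)\big(G(\tau)-G(\tau s)\big),$$
and both factors are non-negative. This proves (a). Consequently, multiplying both arguments of $\Delta$ on the same side by a decreasing law cannot increase $\Delta$. Replacing one factor at a time gives (b). For (c), use the decreasing function $\mathbf 1\{\nu(\sigma)>U(\sigma)\}$. ∎

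Given a partition into intervals, their right endpoints cut $[0,n]^2$ into closed rectangles, which we call *cells*. The next lemma is a local form of the coupling in [5], [6].

**Lemma 7.** Let $H$ be a block subgroup and $\sigma,\tau\in S_n$. Uniform elements $\tilde\sigma\in H\sigma H$ and $\tilde\tau\in H\tau H$ can be coupled so that $h_{\tilde\sigma}\le h_{\tilde\tau}$ on every cell at whose four corners $h_\sigma\le h_\tau$.

*Proof:* Sorting the values in a block $(a_0,a_1]$ replaces $h(a,b)$, for $a_0\le a\le a_1$, by $\min\{h(a_0,b)+a-a_0,\ h(a_1,b)\}$. Do this in every block, and then do the same to the inverse permutation. The heights on each cell become increasing functions of its corner heights, so the desired inequalities hold for the sorted pair.

Now pick at random $i,i+1$ in a common block. Using one fair coin for both permutations, put the values at $i,i+1$ in increasing or decreasing order. Only $h(i,\cdot)$ changes, and it becomes
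$$\min\{h(i-1,\cdot)+1,\ h(i+1,\cdot)\}\quad\text{or}\quad\max\{h(i-1,\cdot),\ h(i+1,\cdot)-1\}.$$
This preserves the inequality on each cell, as does the same move on the inverses. When these moves are alternated, both laws converge to uniform on their double cosets. Take a limit point of the couplings. ∎

## V. New Estimates for the Ball

### A. The Marginal Matrix

**Lemma 8.** Let $k\in\{1,2\}$ and let $i_1,\dots,i_k$ be distinct. Then $\Pr[\eta(i_l)=j_l\text{ for all }l]$ is either $0$ or lies between $cr^{-k}$ and $Cr^{-k}$. In particular, $c/r\le K\le C/r$ on the band.

*Proof:* See Appendix A. ∎

Let $\mathcal B_z$ be the event that $\eta(z)=z-r$ or $\eta(z+1)=z+1+r$. Its complement in the ball is invariant under exchanging $\eta(z)$ and $\eta(z+1)$. Hence
$$\nabla Kg(z)=\mathbb E\big[\big(g(\eta(z))-g(\eta(z+1))\big)\mathbf 1_{\mathcal B_z}\big].\tag{3}$$
On $\mathcal B_z$ we have $\eta(z)<\eta(z+1)$. So in the coordinates $\nabla g$, the action of $K$ on $\mathbb R_0^n$ is a non-negative matrix. By the Perron–Frobenius theorem, there is a decreasing $\phi\in\mathbb R_0^n$ with $K\phi=\lambda\phi$ and $\|\phi\|^2=n$. Its partial sums $\Phi(a)\triangleq\sum_{i\le a}\phi(i)$ are positive for $0<a<n$. None of this requires (1).

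*Proof of Theorem 3:* Let $PF(\sigma)\triangleq\mathbb EF(\eta\sigma)$. The function $\phi(\sigma(1))$ is an eigenfunction with eigenvalue $\lambda$. For the converse we argue as in [5]. Put $\ell(i)\triangleq i-\frac{n+1}2$. The function $F_0(\sigma)\triangleq\sum_i\ell(i)\ell(\sigma(i))$ is strictly decreasing, and $|P^tF_0|\le\lambda^t\|\ell\|^2$.

Let $PF=\kappa F$ with $F$ non-constant. For large $M$, both $MF_0\pm F$ are decreasing, and by Lemma 6(a) so are their images under $P^t$. Therefore
$$|\kappa|^t\,|F(\mathrm{Id})-F(\sigma)|\le2M\lambda^t\|\ell\|^2$$
for all $t$ and $\sigma$, which gives $|\kappa|\le\lambda$. ∎

**Lemma 9.** We have $1-\lambda=\Theta(r^2/n^2)$, $\lambda^T\ge c$, and $\|\phi\|_\infty\le C$. The eigenvalue $\lambda$ of $K$ is simple. There is a constant $\gamma\in(0,1]$ such that for $t\ge2T$ and all $i,j$,
$$\big|nK^t(i,j)-1-\lambda^t\phi(i)\phi(j)\big|\le C\lambda^{(1+\gamma)t}.\tag{4}$$

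*Proof:* See Appendix B. ∎

### B. Concentration

**Lemma 10.** Let $C_0$ be a constant. There is $\Lambda\ge1$ with $\Lambda=O(\frac nr\ln2r)$ such that, whenever $|w(i,j)|\le C_0$ on the band,
$$\mathbb E\exp\sum_iw(i,\eta(i))\le e^\Lambda\prod_i\sum_jQ(i,j)e^{w(i,j)}.$$
Moreover, $\frac1{4(r+1)}\le Q\le\frac4{r+1}$ on the band.

*Proof:* For an interval $I$ of at most $r+1$ points, $(\sum_{i\in I}q_i)^2=\sum_{i,j\in I}Q(i,j)\le r+1$. Thus $1/q_i=\sum_{|j-i|\le r}q_j\le2\sqrt{r+1}$ for every $i$. Inserting this lower bound on the $q_j$ into the same sum gives $1/q_i\ge\frac12\sqrt{r+1}$. This proves the bounds on $Q$.

The expectation equals $\operatorname{per}(Q(i,j)e^{w(i,j)})/\operatorname{per}(Q)$, and $\operatorname{per}(Q)\ge e^{-n}$. Divide each row in the numerator by its sum. The entries are then at most $1/d$, for an integer $d\ge1$ with $d=\Theta(r)$. Each row is therefore a convex combination of vectors having $d$ entries $1/d$ and all others zero. By multilinearity and [17] (a standard argument, see [23]), the permanent is at most $(d!)^{n/d}d^{-n}\le e^{-n}(ed)^{n/d}$. ∎

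**Lemma 11.** If $t\ge T$ and $\sigma\sim\mu^t$, then $\operatorname{Var}h_\sigma(a,b)\le Cn^{1.9}$ for all $a,b$.

*Proof:* See Appendix C. ∎

## VI. Derivation of the Profile

Let $k\triangleq\lfloor n^{\gamma/2000}\rfloor$. Partition $[n]$ into consecutive intervals $I_1,\dots,I_k$ of sizes $n_x=n/k+O(1)$, with $n_1=n_k=p$. Let $H$ be the block subgroup and $\Pi$ its uniform law.

**Definition 12.** Let $\theta=\Theta(n^{-1/100})$. Let $\psi\in\mathbb R_0^n$ be decreasing, with $\|\psi\|_\infty=O(1)$, $\|\psi\|^2=(1+o(1))n$, and partial sums $\Psi$. A law has *shape* $(\theta,\psi)$ if a sample $\sigma$ satisfies w.h.p., simultaneously for all $a,b$,
$$h_\sigma(a,b)=\frac{ab+\theta\,\Psi(a)\Psi(b)}n+O(\theta nk^{-20}).\qquad\Diamond$$

If $\lambda^u=\Theta(n^{-1/100})$, then $u/T\to\infty$ and $\mu^u$ has shape $(\lambda^u,\phi)$. Indeed, (4) gives the mean of $h_\sigma$ with error $O(\lambda^{(1+\gamma)u}n)$. By Lemma 11 and Chebyshev's inequality, w.h.p. the deviation from the mean is at most $n^{0.98}$ at all $O(n^{0.04})$ points of a grid of mesh $n^{0.98}$. Heights are $1$-Lipschitz in each variable, so the deviation is $O(n^{0.98})$ everywhere. Both errors are within the stated tolerance.

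### A. Comparison with an Explicit Law

Near the boundary of $[0,n]^2$, the shape is too coarse to order two permutations. The next lemma deals with this region. Let $U_I$ be the uniform law on the permutations fixing every point outside $I$, and let $\Pi_0\triangleq U_{I_1}U_{I_k}$.

**Lemma 13.** There is $s=O(T)$ such that $\mu^s\succsim\Pi_0$.

*Proof:* Let $w$ fix every point outside $(a,b]$. Then $h_w(x,y)=\min\{x,y\}$ unless $x,y\in(a,b)$, and in that case $h_w(x,y)\ge a$. So $h_\sigma(b,b)\le a$ implies $\sigma\ge w$. By (4), $K^{2T}\le C/n$, and Markov's inequality gives
$$\Delta(\mu^{2T},U_{(a,b]})\le\frac{Cb^2}{n(a+1)}.\tag{5}$$

Fix $\varepsilon\in(0,\frac1{10})$ with $p\le n^{1-4\varepsilon}$. We claim that for every $b\le p$ we have $\mu^{LT}\succsim U_{[b]}$ for a bounded $L$. For $b\le n^{2/5}$, use (5) with $a=0$. Otherwise put $b'=\lceil bn^{-\varepsilon}\rceil$ and $a=\lceil bn^{-2\varepsilon}\rceil$, and suppose $\mu^{LT}\succsim U_{[b']}$. With $j=\lceil2/\varepsilon\rceil$, inequality (5) and Lemma 6(b) give
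$$\mu^{j(L+2)T}\succsim\omega\triangleq\big(U_{(a,b]}U_{[b']}\big)^j.$$

Follow two points of $[b]$ through these factors, from right to left. After each factor $U_{[b']}$, both lie in $(a,b]$ with conditional probability at least $1-2a/b'$. In that case the next factor is invariant under exchanging them. Thus right multiplication by a transposition of $[b]$ moves $\omega$ by at most $(2a/b')^j$ in total variation. Every element of $S_b$ is a product of at most $b$ transpositions, so averaging over $S_b$ gives
$$\|\omega-U_{[b]}\|_{\rm TV}\le b(2a/b')^j\to0.$$
The recursion from $b$ to $b'$ has bounded depth, which proves the claim. The interval $I_k$ is handled by reflection, and Lemma 6(b) combines the two. ∎

**Lemma 14.** There is a vector $\psi$ such that, whenever $\theta=\lambda^u=\Theta(n^{-1/100})$, the law
$$\nu_\theta(\tau)\propto\prod_i\big(1+\theta\,\psi(i)\psi(\tau(i))\big)$$
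is decreasing, equals $\Pi\nu_\theta\Pi$, has shape $(\theta,\psi)$, and satisfies $\mu^u\succsim\nu_\theta$.

*Proof:* Let $\bar\phi$ be obtained by averaging $\phi$ over each block. For a large constant $M$, put
$$\psi\triangleq\bar\phi+M(\mathbf 1_{I_1}-\mathbf 1_{I_k}).$$
As $\phi$ is bounded and monotone, $\|\psi-\phi\|^2=O(n/k)$. Invariance under $H$ on both sides is clear. The law is decreasing because
$$(1+\theta xy)(1+\theta x'y')-(1+\theta xy')(1+\theta x'y)=\theta(x-x')(y-y').$$

To find its shape, refine the blocks into intervals of length $\Theta(n^{0.98})$. For two such intervals $I,J$, consider the count $|\tau(I)\cap J|$. These counts are distributed as independent Poisson variables with means $|I||J|(1+\theta\psi_I\psi_J)/n$, conditioned on their row and column sums. Here $\psi_I$ is the value of $\psi$ on $I$.

The array of means has the required sums, and it can be rounded entrywise to an integer array with the same sums. Hence the conditioning event has probability at least $\exp(-O(n^{0.04}\ln n))$. Before conditioning, a deviation of $n^{2/3}$ in some count has probability at most $\exp(-cn^{1/3})$. The shape follows by summing the counts and using the Lipschitz property.

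For the comparison, take $s$ from Lemma 13 and put $M'\triangleq\lambda^{-2s}\|\phi\|_\infty$, so that $1\le M'\le C$. Choose $M$ so that $\Psi(a)\ge\Phi(a)+M'p$ for $p\le a\le n-p$. On the square $S\triangleq[p,n-p]^2$ and on its boundary we have, respectively,
$$\Psi(a)\Psi(b)\ge\Phi(a)\Phi(b)+p^2,\qquad\Psi(a)\Psi(b)\ge\lambda^{-2s}\Phi(a)\Phi(b)+p^2.\tag{6}$$
The second inequality uses $\Phi(p),\Phi(n-p)\le p\|\phi\|_\infty$. The resulting margin $\theta p^2/n$ is of larger order than the error in Definition 12.

By the second inequality, a sample from $\mu^{u-2s}$ w.h.p. has smaller heights than a sample from $\nu_\theta$ on the boundary of $S$. Apply Lemma 7 to the partition consisting of $I_1$, $I_k$, and singletons. Every cell not contained in $S$ has its corners on the boundary of $S$, or on the boundary of $[0,n]^2$, where all height functions agree. We obtain a coupling of $\sigma'\sim\Pi_0\mu^{u-2s}\Pi_0$ and $\tau\sim\nu_\theta$ in which w.h.p. $h_{\sigma'}\le h_\tau$ outside $S$.

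By Lemmas 13 and 6(b), $\mu^u\succsim\Pi_0\mu^{u-2s}\Pi_0$. We may therefore extend the coupling by $\sigma\sim\mu^u$ with $h_\sigma\le h_{\sigma'}$ w.h.p. On $S$, the first inequality in (6) gives $h_\sigma\le h_\tau$ w.h.p. under any coupling. Thus $\sigma\ge\tau$ w.h.p. ∎

### B. Multiplying the Comparisons

**Lemma 15.** Let $\nu_1,\dots,\nu_{50}$ be decreasing laws with shapes $(\theta_l,\psi)$, and suppose $\sqrt n\prod_l\theta_l\to\beta\in(0,\infty)$. Then
$$\|\Pi\nu_1\Pi\nu_2\cdots\Pi\nu_{50}\Pi-U\|_{\rm TV}\to\operatorname{erf}(\beta/\sqrt8).$$

*Proof:* See Appendix D. ∎

*Proof of Theorem 2:* It suffices to treat sequences $(n,r,t)$ along which $\sqrt n\lambda^t\to\beta\in[0,\infty]$. The distance decreases with $t$, and $\lambda\ge c$. Hence the cases $\beta=0$ and $\beta=\infty$ follow from the others, and we assume $0<\beta<\infty$.

Write $t=u_1+\dots+u_{50}$ with parts differing by at most one. Then $\theta_l\triangleq\lambda^{u_l}=\Theta(n^{-1/100})$. By Lemmas 6(b) and 14, and since $\Delta(\Pi,\delta_{\rm Id})=0$,
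$$\Pi\mu^{u_1}\Pi\cdots\Pi\mu^{u_{50}}\Pi\ \succsim\ \mu^t\ \succsim\ \nu_{\theta_1}\cdots\nu_{\theta_{50}}.$$
By Lemma 15, both outer laws are at distance $\operatorname{erf}(\beta/\sqrt8)+o(1)$ from $U$. Lemma 6(c), applied twice, finishes the proof. ∎

Theorem 4 is proved in Appendix E.

## VII. Conclusion and Outlook

### A. Implications

Under (1), the distance from uniform falls from near $1$ to near $0$ in a window of $O(n^2/r^2)$ rounds around
$$t^*=\frac{\ln n}{2\ln(1/\lambda)}.$$
If $r\to\infty$ and $r=o(n)$, then $t^*\sim\frac3{\pi^2}(n/r)^2\ln n$. If $r=\lceil n/2\rceil$, then $t^*/\ln n$ tends to approximately $0.97$.

In this noise model, $t^*$ is the retention time of the memory under the best possible coding. If $\sqrt n\lambda^t\to0$, the read-outs of any two stored permutations are at distance $o(1)$, so not even one bit survives. If $\sqrt n\lambda^t\to\infty$, there is a set $A$ with $\mu^t(A)\to1$ and $U(A)\to0$. By averaging, some $\tau$ is read out in $A$ with probability at most $U(A)$. The code $\{\mathrm{Id},\tau\}$ then has vanishing error probability.

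### B. Open Problems

Theorem 2 does not cover $r/n\to1$, and we have not tried to optimize its error term. For bounded $r$ we have determined only the order of $1-\lambda$. For $0<\rho<\frac12$, Theorem 4(b) reduces $\lambda$ to a matrix scaling problem, but we have no closed form.

## Appendix A: Proof of Lemma 8

Assume the event has positive probability. Let $D\subseteq[n-k]^2$ be the support of the matrix obtained from $A_{r,n}$ by deleting rows $i_l$ and columns $j_l$. Let $E$ be the support of $A_{r,n-k}$.

First, $D\subseteq E$. When row $i$ and column $j$ with $|i-j|\le r$ are deleted, the offset $y-x$ of an entry $(x,y)$ changes by at most one. It increases only if $x>i$ and $y<j$, and then $y-x<j-i\le r$. A decrease is symmetric. For $k=2$, apply this twice.

Call a set of positions *closed* if it contains the diagonal and, together with $(x,y)$, every $(x',y')$ with $x\le x'\le y'\le y$ or $y\le y'\le x'\le x$. The set $D$ supports a permutation, and undoing inversions stays within $D$. So $D$ contains the diagonal. Its rows and columns are intervals, so it is closed.

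Undoing an inversion also stays within any closed set. If $\sigma(x)=y>x$, at least $y-x$ indices $x'>x$ have $\sigma(x')<y$. Exchanging the values at $x$ and such an $x'$ gives a permutation avoiding $(x,y)$, from which $\sigma$ and $x'$ can be recovered. The case $y<x$ is symmetric. Hence at most a fraction $1/(1+|x-y|)$ of the permutations supported on a closed set use $(x,y)$.

Every $(x,y)\in E\setminus D$ has $|x-y|\ge\max\{1,r-1\}$, since offsets change by at most two. It also has $|x-i_l|=O(r)$ for some $l$, since otherwise its offset did not change. Thus $|E\setminus D|=O(r)$.

Remove these positions from $E$ in order of decreasing $|x-y|$. Every intermediate set is closed, so each removal keeps a fraction at least $1-1/\max\{2,r\}$ of the permutations. Therefore
$$c\,|B_{r,n-k}|\le\operatorname{per}(\mathbf 1_D)\le|B_{r,n-k}|.$$
Expanding along the first row and using the case $k=1$ gives $|B_{r,m}|=\Theta(r)\,|B_{r,m-1}|$ for $m\ge r+1$. The bounds follow. Every entry of $K$ on the band is positive, as a transposition shows.

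## Appendix B: Proof of Lemma 9

*Gradient bound.* Let $|x-y|\le5r$. Join $x$ to $y$ by ten steps of length at most $\lceil r/2\rceil$, and perturb each intermediate point within $[n]$ by at most $\lfloor r/4\rfloor$. This gives at least $(r/4)^9$ paths in the band. By Lemma 8,
$$K^{10}(x,y)\ge c/r\qquad(|x-y|\le5r).\tag{7}$$

Put $\mathcal E(g)\triangleq\|g\|^2-\|Kg\|^2$. We have $\Pr[\mathcal B_z]\le C/r$. On $\mathcal B_z$, the pair $(\eta(z),\eta(z+1))$ takes each value with probability at most $C/r^2$, and a given value is possible for at most two $z$. Cauchy–Schwarz in (3), followed by (7), gives
$$\|\nabla Kg\|^2\le\frac C{r^3}\sum_{|x-y|\le5r}(g(x)-g(y))^2\le\frac C{r^2}\langle g,g-K^{10}g\rangle\le\frac C{r^2}\mathcal E(g).\tag{8}$$

*Size of $\lambda$.* For $g\in\mathbb R_0^n$ we have $\|g\|_\infty^2\le n\|\nabla g\|^2$. Applying (8) to $\phi$ gives $\lambda^2r^2/n^2\le C(1-\lambda^2)$, and so $1-\lambda\ge cr^2/n^2$. The test vector $\ell(i)=i-\frac{n+1}2$ gives $1-\lambda\le Cr^2/n^2$.

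Let $b=\lfloor(n-r)/2\rfloor$. Since $K$ vanishes between the first $b$ and the last $b$ points, centering their indicators gives $b^2/n\le\lambda b$. Thus $\lambda\ge c$, and consequently $\lambda^T\ge c$.

By the spectral theorem, $\mathcal E(K^{u-1}g)\le\|g\|^2/u$. So (8) gives $\|K^Tg\|_\infty^2\le C\|g\|^2/n$ on $\mathbb R_0^n$. For an orthonormal eigenbasis $\chi_l$ of $\mathbb R_0^n$ with eigenvalues $\kappa_l$, this says
$$\sum_l\kappa_l^{2T}\chi_l(i)^2\le C/n\quad\text{for all }i.\tag{9}$$
In particular, $\|\phi\|_\infty\le C$, and $\Phi(a)\le C\min\{a,n-a\}$.

*Separation from the other eigenvalues.* Let $\chi\in\mathbb R_0^n$ be an eigenvector orthogonal to $\phi$, with eigenvalue $\kappa$. We show that $|\kappa|^T\le(1-c)\lambda^T$. This proves simplicity and gives $|\kappa|\le\lambda^{1+\gamma}$ for a constant $\gamma>0$. Then (4) follows from (9) by Cauchy–Schwarz.

We may assume $|\kappa|^T\ge\lambda^T/2$. Then (8) gives $\|\nabla\chi\|\le C\|\chi\|/n$. Let $X$ denote the partial sums of $\chi$. Scale $\chi$ so that $|X|\le\Phi$, with $X(a)=\Phi(a)$ for some $0<a<n$. Summation by parts gives
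$$\|\chi\|^2=\langle X,\nabla\chi\rangle\le C\sqrt n\,\|\chi\|.$$
Hence $\|\chi\|_\infty\le\sqrt n\,\|\nabla\chi\|\le C$.

The function $Y\triangleq\Phi-X$ is thus non-negative and $C$-Lipschitz, and vanishes at $0$ and $n$. Also $\langle Y,\nabla\phi\rangle=\langle\phi-\chi,\phi\rangle=n$. Since $\nabla\phi\ge0$ has bounded sum, some $z_0$ has $Y(z_0)\ge cn$ and $\nabla\phi(z_0)>0$. By (3), $z_0\le n-r-1$ or $z_0\ge r+1$. By reflection we may assume the former. Choose an interval $I$ of length at least $cn$, with right endpoint $z_0$, on which $Y\ge cn$. On $I$ we also have $\min\{z,n-z\}\ge cn$.

The vectors $g_t\triangleq K^t\mathbf 1_{[a]}/\Phi(a)$ are decreasing, and
$$\langle\nabla g_t,Y\rangle=\langle g_t,\phi-\chi\rangle=\lambda^t-\kappa^t.\tag{10}$$
For $z\in I$, put
$$R_t(z)\triangleq\sum_{x=\max\{1,z-r\}}^z\big(g_t(x)-g_t(z+r+1)\big).$$
For each $x$ in this sum, the event $\eta(z)=x$, $\eta(z+1)=z+r+1$ is realized by at most two disjoint transpositions. By (3) and Lemma 8,
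$$\nabla g_{t+1}(z)\ge cr^{-2}R_t(z).\tag{11}$$
On the other hand, the symmetry of $K$ gives
$$\sum_{x\le z}\big(g_t(x)-g_{t+1}(x)\big)=\sum_{x\le z<y}K(x,y)\big(g_t(x)-g_t(y)\big)\le R_t(z).$$
Summed over $t\ge0$, the left side is $(\min\{a,z\}-az/n)/\Phi(a)\ge c$. Therefore $\sum_t\nabla g_t(z)\ge c/r^2$ for $z\in I$.

To allow for negative $\kappa$, we pass to even times. Let $I'$ be the right half of $I$. Since $R_t(z)\ge cr\sum_{z'=z}^{z+r}\nabla g_t(z')$, inequality (11) gives $\sum_I\nabla g_{t+1}\ge c\sum_{I'}\nabla g_t$. Hence
$$\sum_{t\text{ even}}\sum_{I}\nabla g_t\ge c\sum_t\sum_{I'}\nabla g_t\ge cn/r^2.$$
Summing (10) over even $t$ now yields
$$\frac1{1-\lambda^2}-\frac1{1-\kappa^2}\ge\frac{cn^2}{r^2}.$$
Thus $\lambda^2-\kappa^2\ge c(n/r)^2(1-\lambda^2)^2\ge cr^2/n^2$, which proves the claim.

## Appendix C: Proof of Lemma 11

Let $\sigma_s=\eta_s\cdots\eta_1$, let $f_s$ be the indicator of $\sigma_s([a])$, and let $g_u\triangleq K^u\mathbf 1_{[b]}$. The martingale $\langle f_s,g_{t-s}\rangle$, $0\le s\le t$, ends at $h_{\sigma_t}(a,b)$. With $u=t-s-1$, its increment is $\langle f_s,\xi\rangle$, where
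$$\xi(x)\triangleq g_u(\eta_{s+1}(x))-g_{u+1}(x).$$
We bound the sum of the variances of these increments.

Put $\omega_u(x)\triangleq\max_{|y-x|\le r}|g_u(y)-g_u(x)|$. Let $e_0\triangleq r$, and $e_u\triangleq\mathcal E(g_{u-1})$ for $u\ge1$. Then $\sum_ue_u\le2n$, and $e_u\le n/u$ for $u\ge1$. Cauchy–Schwarz and (8), or inspection when $u=0$, give
$$\|\omega_u\|^2\le Ce_u,\qquad\|\omega_u\|_\infty^2\le Ce_u/r.$$

*Case $r\ge n^{2/5}$.* Given $f_s$, the increment is the centered version of
$$F\triangleq\sum_xf_s(x)\big(g_u(\eta(x))-g_u(x)\big).$$
We may assume $\omega_u\neq0$. Lemma 10 and Hoeffding's lemma give a number $m$ such that
$$\mathbb Ee^{v(F-m)}\le e^{\Lambda+v^2\|\omega_u\|^2/2}\qquad\text{for }|v|\le1/\|\omega_u\|_\infty.$$
Take $1/|v|=\|\omega_u\|_\infty+\|\omega_u\|/\sqrt\Lambda$. Then $\mathbb Ee^{|v(F-m)|}\le2e^{2\Lambda}$, and so
$$\operatorname{Var}F\le C\Lambda^2/v^2\le C(\Lambda^2/r+\Lambda)e_u.$$
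The sum over $u$ is $O(n^{9/5}\ln^2n)$.

*Case $r<n^{2/5}$.* Put $G_s(x,y)\triangleq\mathbb Ef_s(x)f_s(y)$ and
$$\Gamma_s^2\triangleq\sum_{z,y}\big(G_s(z,y)-G_s(z+1,y)\big)^2.$$
We first bound $\Gamma_s$. On pairs of distinct points, $G_{s+1}(x,y)=\mathbb EG_s(\eta(x),\eta(y))$, and this operator is a symmetric contraction. Define
$$V(\eta,x,y)\triangleq\big(G_s(\eta(x),\eta(y))-G_{s+1}(x,y)\big)^2.$$
By the spectral theorem,
$$\sum_{x\ne y}\mathbb EV(\eta,x,y)=\sum_{x\ne y}\big(G_s(x,y)^2-G_{s+1}(x,y)^2\big)\le\frac{n^2}{s+1}.$$

The permutation $\eta'=(z\ z{+}1)\eta$ lies in the ball with probability $1-\Pr[\mathcal B_z]$, by invariance under inversion. This probability is at least $1-C/r$. It is also at least $c/r^2$, by considering the event that $z$ and $z+1$ are fixed. So it is at least $c$. For $\eta(x)=z$ and $\eta(y)=y'\notin\{z,z+1\}$,
$$\big(G_s(z,y')-G_s(z+1,y')\big)^2\le2V(\eta,x,y)+2V(\eta',x,y).$$
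Sum over all $(\eta,z,y')$ for which $\eta'$ is in the ball. Each argument of $V$ occurs at most twice. The omitted terms, with $y'\in\{z,z+1\}$, contribute at most $2n$ to $\Gamma_s^2$. Hence
$$\Gamma_s\le C\big(\sqrt n+n/\sqrt{s+1}\big).$$

Let $\Xi$ denote the partial sums of $\xi$, so that $\Xi(n)=0$. The set $\eta([z])$ arises from $[z]$ by replacing at most $r$ points, and all points involved are within distance $r$ of $z$. Thus $\mathbb E\|\Xi\|^2\le4r^2\|\omega_u\|^2$. Also $\mathbb E\|\xi\|^2\le\|\omega_u\|^2$. Since $\xi$ is independent of $f_s$, summation by parts and Cauchy–Schwarz give
$$\mathbb E\langle f_s,\xi\rangle^2=\mathbb E\sum_{z,y}\Xi(z)\xi(y)\big(G_s(z,y)-G_s(z+1,y)\big)\le Cre_u\Gamma_s.$$
For $s<t/2$ use $e_u\le4n/t$. For $s\ge t/2$ use $\sum_ue_u\le2n$. The total is at most
$$Crn\big(\sqrt n+n/\sqrt t\big)\le Crn(\sqrt n+r)\le Cn^{1.9}.$$

## Appendix D: Proof of Lemma 15

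Write $\nu$ for the product law in the statement. The *table* of $\sigma$ is $N_\sigma(x,y)\triangleq|\sigma(I_x)\cap I_y|$. It determines the double coset $H\sigma H$. The *heights* of a $k\times k$ array are its upper-left partial sums. Put $\bar N(x,y)\triangleq n_xn_y/n$, and let $\psi_x$ be the average of $\psi$ on $I_x$. Since $\psi$ is bounded and monotone, $v\triangleq\sum_xn_x\psi_x^2/n\to1$.

*Step 1: coupling with a uniform permutation.* Draw $\tau_l\sim\nu_l$ and $\tau_l'\sim U$, all independent. By the shape assumption and by Chebyshev's inequality, w.h.p. all entries satisfy
$$N_{\tau_l}/\bar N=1+\theta_l\big(\psi_x\psi_y+O(k^{-18})\big),\qquad N_{\tau_l'}/\bar N=1+O(k^3n^{-1/2}).\tag{12}$$
Condition on such tables. They differ by $O(n^{0.99})$ in $\ell_1$ norm. We may therefore replace $\tau_l,\tau_l'$ by permutations with the same respective tables that differ in $O(n^{0.99})$ places. Take independent $w_0,\dots,w_{50}\sim\Pi$ and put
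$$\sigma=w_0\tau_1w_1\cdots\tau_{50}w_{50},\qquad\sigma'=w_0\tau_1'w_1\cdots\tau_{50}'w_{50}.$$
Unconditionally, $\sigma\sim\nu$ and $\sigma'\sim U$.

As a point passes through the factors of $\sigma$, its block follows a Markov chain with transition matrices $N_{\tau_l}(x,y)/n_x=P_0(x,y)+E_l(x,y)$, where $P_0(x,y)=n_y/n$. The row and column sums give $P_0E_l=E_lP_0=0$. So the product of these matrices is $P_0+E_{50}\cdots E_1$, and similarly for $\sigma'$. By (12), the conditional mean of $N_\sigma-N_{\sigma'}$ is $D_0+O(\sqrt n\,k^{-20})$, where
$$D_0(x,y)\triangleq v^{49}\Big(\prod_l\theta_l\Big)\bar N(x,y)\,\psi_x\psi_y.$$

Consider one entry of $N_\sigma-N_{\sigma'}$. The two products share all but $O(n^{0.99})$ of their $n$ trajectories. Multiplying some $w_l$ by a transposition inside a block exchanges the tails of two trajectories in each product. This changes the entry by $O(1)$, and does not change it if both trajectories are shared.

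Apply (2) to each block of each $w_l$, and add the results by the Efron–Stein inequality. The conditional variance is then $O(n^{0.99})$. Since $k^{12}n^{-0.01}\to0$, Chebyshev's inequality shows that w.h.p., in all entries,
$$N_\sigma=N_{\sigma'}+D_0+O(\sqrt n\,k^{-5}).\tag{13}$$

*Step 2: translating a uniform table.* Let $D$ be the integer array with zero row and column sums whose heights, for $x,y<k$, are those of $D_0$ increased by $\sqrt n\,k^{-2}$ and rounded. The entries of $D-D_0$ are $O(1)$, apart from four corner entries of size $O(\sqrt n\,k^{-2})$. With sums taken over all entries, it follows that
$$D=O(\sqrt n\,k^{-2}),\qquad\sum D^2/\bar N\to\beta^2,\qquad\sum DD_0/\bar N\to\beta^2.$$

Write $N=N_{\sigma'}$ and $L(N)\triangleq\sum D(N-\bar N)/\bar N$. Apply [20] to the array equal to $D(x,y)/\bar N(x,y)$ on $I_x\times I_y$. It shows that $L(N)$ converges in law to $\beta Z$, with $Z$ standard normal.

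The law of $N$ is $P(N)\propto1/\prod N(x,y)!$. W.h.p. $N/\bar N=1+O(k^3n^{-1/2})$, and then
$$\ln\frac{P(N-D)}{P(N)}=\sum\Big(D\ln N-\frac{D^2}{2N}\Big)+o(1)=L(N)-\frac{\beta^2}2+o(1).$$
Here we used $\sum D\ln\bar N=0$. The total variation distance between $N+D$ and $N$ equals $\mathbb E\big(1-P(N-D)/P(N)\big)_+$. It therefore tends to
$$\mathbb E\big(1-e^{\beta Z-\beta^2/2}\big)_+=\operatorname{erf}(\beta/\sqrt8).$$

*Step 3: the two bounds.* By (13), w.h.p. $L(N_\sigma)=L(N)+\beta^2+o(1)$. The event $L>\beta^2/2$ then shows that $\|\nu-U\|_{\rm TV}\ge\operatorname{erf}(\beta/\sqrt8)-o(1)$.

The law $\nu$ is decreasing and constant on double cosets. By Lemma 7, $\nu(\tau)$ is an increasing function of the heights of $N_\tau$. Let $\mathcal A$ be the set of arrays whose heights dominate those of some $N_\tau$ with $\nu(\tau)>U(\tau)$. By (13), w.h.p. the heights of $N+D$ dominate those of $N_\sigma$. Thus
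$$\|\nu-U\|_{\rm TV}=\Pr[N_\sigma\in\mathcal A]-\Pr[N\in\mathcal A]\le\Pr[N+D\in\mathcal A]-\Pr[N\in\mathcal A]+o(1).$$
Step 2 gives the matching upper bound.

## Appendix E: Proof of Theorem 4

The order of $1-\lambda$ is part of Lemma 9. By Lemmas 8 and 10, $w=\ln(K/Q)$ is bounded on the band. Jensen's inequality and Lemma 10 give $\sum K\ln(K/Q)\le\Lambda$. By Pinsker's inequality,
$$\sum_{i,j}|K(i,j)-Q(i,j)|\le\sqrt{2n\Lambda}.\tag{14}$$

*(a)* Let $R$ be the matrix of [4] and [1, Sec. V-A]. It describes a uniform step in $\{-r,\dots,r\}$, reflected at $\frac12$ and $n+\frac12$. Its eigenvectors are $\cos(\pi j(i-\frac12)/n)$, and for $1\le j<n$ its eigenvalues are
$$\frac{\sin((2r+1)x)}{(2r+1)\sin x},\qquad x=\frac{\pi j}{2n}.$$
This expression decreases up to its first zero and is at most $\frac12$ afterwards. So the largest of these eigenvalues occurs at $j=1$, and equals $1-(1+o(1))\pi^2r^2/(6n^2)$.

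Since $\ln Q(i,j)=\ln q_i+\ln q_j$ on the band, we have $\sum R\ln Q=\sum Q\ln Q\ge-n\ln(2r+1)$. Also $\sum R\ln R=-n\ln(2r+1)+O(r)$. Hence $\sum R\ln(R/Q)=O(r)$. Pinsker's inequality and (14) give $\sum|K-R|=o(n)$.

Suppose that $|g(x)-g(y)|\le Cr/n$ on the band. Then
$$\langle g,(R-K)g\rangle=\tfrac12\sum_{x,y}(K-R)(x,y)\,(g(x)-g(y))^2=o(r^2/n).$$
The first cosine has this property. Once we check it for $\phi$, the Rayleigh principle, used in both directions, proves (a).

For $2r\le z\le n-2r$,
$$\sum_{x\le z<y}K^{10}(x,y)\big(\phi(x)-\phi(y)\big)=(1-\lambda^{10})\Phi(z)\le Cr^2/n.$$
Let $V=(z-2r,z+2r]$. By (7) and monotonicity, $\sum_{x\in V}|\phi(x)-\phi(z)|\le Cr^2/n$. If $|x-y|\le r$, rows $x$ and $y$ of $K$ are supported in one such $V$. Since $K\le C/r$, both $\lambda\phi(x)$ and $\lambda\phi(y)$ are within $Cr/n$ of $\phi(z)$, as required.

*(b)* By (14), the squared Frobenius norm of $K-Q$ is at most $(C/r)\sqrt{2n\Lambda}=o(1)$.

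*(c)* By [1, Sec. V-B], for $n/2\le r<n-1$ the Sinkhorn matrix is given by
$$q_i^2=(\alpha-1)\,\alpha^{2\max\{n-r-i,\;0,\;i-r-1\}-(n-r)},$$
where $\alpha>1$ solves $\alpha^{n-r}+(2r-n)(\alpha-1)=2$. Hence $(n-r)\ln\alpha\to y$. Put $\delta\triangleq1-\rho$ and $\zeta\triangleq y/\delta$.

By the Frobenius estimate in (b), the step kernels $nK$ converge in $L^2([0,1]^2)$ to $q(x)q(x')\mathbf 1\{|x-x'|\le\rho\}$. Here $q(1-x)=q(x)$, and
$$q(x)^2=\zeta e^{y-2\zeta\min\{x,\delta\}}\qquad(0\le x\le\tfrac12).$$

Simplicity of $\lambda$ gives $\phi(n+1-i)=-\phi(i)$. The vectors $\phi$ are bounded and monotone. So every subsequence has a further subsequence along which they converge in $L^2$ to a nonzero decreasing eigenfunction $\varphi$, odd about $\frac12$, and along which $\lambda\to\cos\vartheta$. By Lemma 9, $0<\vartheta<\pi/2$.

Let $F(x)\triangleq\int_0^xq\varphi$, so that $F(1-x)=F(x)$. On $[0,\delta]$, the eigenvalue equation reads
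$$\cos\vartheta\cdot F'(x)=\zeta e^{y-2\zeta x}F(\delta-x).$$
Differentiating, and substituting the same equation at $\delta-x$, gives
$$F''+2\zeta F'+\frac{\zeta^2}{\cos^2\vartheta}F=0,\qquad F(0)=0,\qquad F'(\delta)=0.$$
Thus $F'$ is a nonzero multiple of $e^{-\zeta x}\sin(\vartheta-\zeta x\tan\vartheta)$. Since $F'=q\varphi\ge0$ on $[0,\delta]$, the point $\delta$ is its first zero. This says $\vartheta=y\tan\vartheta$. That equation has a unique root in $(0,\pi/2)$, so the whole sequence converges.
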